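\documentclass[10pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\betab}{\boldsymbol\beta}
\newcommand{\epsb}{\boldsymbol\varepsilon}
\newcommand{\Cr}{\mathcal{C}}

\begin{document}
\centerline{\large\bf The exact consistency range of the minimal $p$-value criterion}
\centerline{\large\bf in linear regression}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract.
The minimal $p$-value criterion selects the submodel $j$ that minimizes $e^{a_n|j|}$ times the $p$-value of its likelihood ratio test against the empty model. Pokarowski, Mielniczuk and Teisseyre proved its consistency for $M_n=o(a_n+\log n)$ candidate regressors. We show that, under weaker conditions on the design, $\log M_n$ may be as large as $(1-o(1))(a_n+\frac12\log n)$, with the search running over all models of size less than $n$. For independent Gaussian nuisance regressors we determine the region of consistency, up to its boundary, for every sequence $a_n$. When $n^{1/3}\ll a_n\ll n$, the true model is first defeated by a large group of nuisance variables, at a dimension where no single one of them is harmful. Although this critical dimension is exponentially large, we find it up to a factor $1+o(1)$.

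\section{Introduction}
Consider the linear model
\begin{equation}\label{LM}
\Y=\X\betab+\epsb
\end{equation}
with $n$ observations and $M_n$ candidate regressors. Only the regressors in a fixed unknown set $t$ have nonzero coefficients, and the task is to recover $t$. The minimal $p$-value criterion (mPVC) tests the empty model against each submodel $j$, multiplies the $p$-value by $e^{a_n|j|}$, where $a_n\geq0$, and chooses the submodel with the smallest product. We ask how large the horizon $M_n$ can be if this choice is to equal $t$ with probability tending to 1.

The criterion is due to Pokarowski and Mielniczuk. Its behaviour for growing $M_n$ was studied by Pokarowski, Mielniczuk and Teisseyre (2012), cited below as PMT. Their Theorem 1 gives consistency when $M_n=o(a_n+\log n)$ and $a_n=o(n)$, under eigenvalue and moment conditions on the design. Their proof compares every competitor with the full model, so it needs $M_n<n$. Mielniczuk and Wojty\'s (2014) treat the same criterion in exponential families of increasing dimension.

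Much larger horizons have been reached for penalized criteria. Chen and Chen (2008) proved consistency of the extended BIC for polynomial $M_n$, among models of bounded size. Luo and Chen (2013) allow exponential $M_n$ and a growing true model, with the search confined to sizes of order $|t|$. Zhang, Liu and Yang (2026) handle general model lists and strongly correlated designs, using a criterion that involves the error variance and a sufficiently large penalty constant. These results are sufficient conditions, and they relate the penalty to $\log M_n$ at best to first order.

We prove two theorems. Theorem \ref{T1} concerns general designs. It replaces the bound of PMT on $M_n$ by a bound of the same order on $\log M_n$, with the best possible leading constant and without any prior bound on the model size. Theorem \ref{T2}, the main result, concerns independent Gaussian nuisance regressors and arbitrary errors with finite variance. It gives matching necessary and sufficient conditions for all sequences $(a_n,M_n)$. In the range $a_n=o(n)$ considered by PMT the outcome is as follows, where $1-u_0$ is the limiting coefficient of determination of the true model and $c^*$ is an explicit function of $u_0$.
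\begin{center}
\begin{tabular}{lll}
\hline
Weights & Critical horizon & Number of added variables that defeat $t$\\
\hline
$a_n=O(n^{1/3})$ & of order $e^{a_n}\sqrt{n(a_n+\log n)}$ & one\\
$n^{1/3}\ll a_n\ll n/\log n$ & $(c^*+o(1))\,e^{a_n}n/a_n$ & of order $n/a_n$\\
$n/\log n\ll a_n\ll n$ & $(u_0^{-1/2}+o(1))\,e^{a_n}\log n$ & of order $\log n$\\
\hline
\end{tabular}
\end{center}
The first line is what one would predict by adding one variable at a time. The other two lines show that this prediction is wrong beyond $a_n\asymp n^{1/3}$. There the probability of correct selection drops from 1 to 0 when $M_n$ changes by an arbitrarily small fixed percentage, and the number of falsely selected variables jumps from zero to a diverging number.

Theorem \ref{T2} depends on how well the best $d$ out of $M_n$ noise variables fit a given vector. Fan, Shao and Zhou (2018) found the law of this maximal spurious correlation for $d\log(nM_n)=o(n^{1/7})$, whereas here $d\log M_n$ is at least of order $n$. When $d\log M_n\asymp n$, first-order results come from the rate-distortion theory of sparse regression codes, where Venkataramanan and Tatikonda (2017) use a second moment restricted to well-behaved solutions. We need the maximal log-likelihood up to an error $o(d)$, far below its leading order $d\log M_n$. Our lower bound borrows the general ideas of weighting a second moment (Achlioptas and Peres, 2004) and of truncating a likelihood ratio (as in Butucea and Ingster, 2013). The new step is to identify the law of the correlations within a minimal overfitting group, which makes the upper and lower bounds meet.

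Section 2 defines the criterion and Section 3 states the results. They are proved in Section 4, and the auxiliary lemmas are proved in the Appendix.

\section{The minimal $p$-value criterion for linear regression models}
Models are subsets of $f=\{1,\ldots,M_n\}$. The true model $t\subseteq f$ and its coefficients $\betab_t$ do not depend on $n$. We put $s=|t|$ and assume $s\geq1$, except in Remark \ref{null}. The variables in $f\setminus t$ are called nuisance variables. The errors are iid with mean 0 and variance $\sigma^2\in(0,\infty)$, and are independent of $\X$. The design may be random or deterministic, and $\X_j$ denotes its columns indexed by $j$. We always assume
\begin{itemize}
\item[(H0)] $n^{-1}\X_t'\X_t$ converges in probability to a positive definite matrix $\W$.
\end{itemize}
Let $\Q_j$ be the projection onto the column space of $\X_j$, and put
\[
RSS(j)=\|(\I-\Q_j)\Y\|^2,\qquad u_j=RSS(j)/RSS(\emptyset).
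\]
For $r\subseteq t$, (H0) and the law of large numbers show that $RSS(r)/n$ converges in probability to
\[
\sigma_r^2=\sigma^2+\min_{b:\ {\rm supp}\,b\subseteq r}(\betab_t-b)'\W(\betab_t-b).
\]
This limit exceeds $\sigma^2$ unless $r=t$. In particular $u_t$ converges in probability to $u_0=\sigma^2/\sigma^2_\emptyset\in(0,1)$.

For $1\leq k<m$ let $F_{m,k}$ be the distribution function of $Beta(\frac{m-k}2,\frac k2)$. For $r\subset j$ and $\X_j$ of full rank, $RSS(j)/RSS(r)$ has distribution function $F_{n-|r|,|j\setminus r|}$ in two situations. One is classical: the errors are normal, $t\subseteq r$, and we condition on $\X$. In the other we condition on $(\X_r,\Y)$, which may be arbitrary, and the added columns are independent Gaussian noise; see D\"umbgen and Davies (2018) or Lemma \ref{Wishart} below.

The $p$-value of model $j$ against the empty model is $F_{n,|j|}(u_j)$. On the logarithmic scale the criterion of PMT is
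\[
\Cr(j)=a_n|j|+\log F_{n,|j|}(u_j)\quad(j\neq\emptyset),\qquad \Cr(\emptyset)=a_n-\tfrac12\log n .
\]
The selected model $\hat t$ minimizes $\Cr$ over all $j\subseteq f$ with $|j|<n$, that is, wherever $\Cr$ is defined. Ties are resolved in favour of smaller models. We call mPVC consistent if $P(\hat t=t)\to1$.

\section{Results}
The results are expressed through
\[
\ell_n=a_n+\tfrac12\log n,\qquad \lambda_n=M_ne^{-a_n},\qquad m_n=n/\ell_n+\log n .
\]

\subsection{General design}
We use the following conditions.
\begin{itemize}
\item[(H1)] The errors are normal and $a_n/n\to0$.
\item[(H2)] There are $c_0,\delta_0>0$ such that, with probability tending to 1, $\|(\I-\Q_j)\X\betab\|^2\geq c_0n$ for all $j\not\supseteq t$ with $|j|\leq\delta_0n/\log(nM_n)$.
\end{itemize}
Condition (H1) is also imposed in PMT. Condition (H2) is an identifiability condition of the type used by Chen and Chen (2008). It allows the nuisance variables to be arbitrarily correlated with one another.

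\begin{Theorem}\label{T1}
Assume (H0)--(H2). There is a constant $K$, depending only on $s,\sigma^2,c_0,\delta_0$, such that $P(\hat t=t)\to1$ whenever
\begin{equation}\label{growth}
M_n=O\big(\ell_n^{-1/2}\exp(\ell_n-K\ell_n^2/n)\big).
\end{equation}
\end{Theorem}

For a random design, Lemma \ref{smallball} below gives the following corollary.

\begin{Corollary}\label{C1}
If the rows $\bx_1,\ldots,\bx_n$ of $\X$ are iid, then (H2) in Theorem \ref{T1} may be replaced by the existence of $c_1>0$ such that
\begin{equation}\label{SB}
P(|b'\bx_1|\geq c_1)\geq c_1\quad\text{for all $n$ and all unit vectors $b$.}
\end{equation}
\end{Corollary}

Conditions (A1.3) and (A1.4) of PMT imply (\ref{SB}) by the Paley--Zygmund inequality, and their condition $M_n=o(\ell_n)$ implies (\ref{growth}). Thus Corollary \ref{C1} contains their Theorem 1 for $t\neq\emptyset$. For $a_n=0$ the admissible horizon grows from $o(\log n)$ to $O(\sqrt{n/\log n})$. For $a_n=\frac12\log n$, the calibration used in their simulations, it grows from $o(\log n)$ to $O(n/\sqrt{\log n})$.

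\subsection{Gaussian nuisance variables}
We now drop (H1) and (H2) and assume instead
\begin{itemize}
\item[(G)] The entries of $\X_{f\setminus t}$ are iid $N(0,1)$ and independent of $(\X_t,\epsb)$.
\end{itemize}
Let $Z$ be standard normal. For $x>0$ and real $\gamma$ define
\[
J_x=\Big[\frac{x}{e^x-1},\frac{x}{1-e^{-x}}\Big],\qquad
\psi(\gamma,x)=\E\big[e^{\gamma(1-Z^2)}I\{Z^2\in J_x\}\big],
\]
\[
q(x)=\min_\gamma\psi(\gamma,x),\qquad
h(x)=q(x)\Big(\frac{u_0(1-e^{-x})}{1-u_0e^{-x}}\Big)^{1/2}.
\]
The critical value of $\lambda_n$ is
\begin{equation}\label{crit}
\lambda_n^*=\min_{d=1,2,\ldots}\ \frac{d\,n^{1/d}}{e\,h(2d\ell_n/n)} .
\end{equation}
It is of order $m_n$, by Lemma \ref{qlemma}. Finally, put
\[
\theta_n=\frac{\lambda_n}{\sqrt{n\ell_n}},\qquad
\xi_n=\frac2n\max\Big\{\frac{(s-1)a_n+\log M_n}{\log(1/u_0)},\
\max_{\emptyset\neq r\subsetneq t}\frac{(s-|r|)a_n}{\log(\sigma_r^2/\sigma^2)}\Big\},
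\]
where the inner maximum is omitted if $s=1$.

\begin{Theorem}\label{T2}
Assume (H0) and (G), and let $a_n\geq0$ and $M_n$ be arbitrary.
\begin{itemize}
\item[(i)] If $\theta_n\to0$, $\limsup\lambda_n/\lambda_n^*<1$ and $\limsup\xi_n<1$, then $P(\hat t=t)\to1$.
\item[(ii)] If $\liminf\theta_n>0$, then $\limsup P(\hat t=t)<1$. If $\theta_n\to\infty$, or $\liminf\lambda_n/\lambda_n^*>1$, or $\liminf\xi_n>1$, then $P(\hat t=t)\to0$.
\item[(iii)] If $\theta_n\to0$, $\limsup\xi_n<1$ and $1<\liminf\lambda_n/\lambda^*_n\leq\limsup\lambda_n/\lambda_n^*<\infty$, then there are $c,C>0$ such that
$P(\hat t\supset t,\ cm_n\leq|\hat t\setminus t|\leq Cm_n)\to1$.
\end{itemize}
\end{Theorem}

All three parts also hold along subsequences. Hence the conditions in (i) are necessary as well as sufficient, apart from the boundary cases in which one of the two upper limits equals 1. The quantity $\theta_n$ governs overfitting by one variable, $\lambda_n/\lambda_n^*$ governs overfitting by a group, and $\xi_n$ governs underfitting.

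Since $\theta_n=M_ne^{-\ell_n}\ell_n^{-1/2}$, part (ii) shows that the leading term $\ell_n$ of the exponent in (\ref{growth}) is optimal. For $a_n=O(\sqrt n)$, the bound (\ref{growth}) is within a factor $\ell_n$ of the best possible one.

If $a_n=o(n)$ and $\lambda_n=O(m_n)$, then $\xi_n\to0$. Theorem \ref{T2} and Lemma \ref{qlemma} therefore give the table in the Introduction.

\begin{Corollary}\label{C2}
Assume (H0) and (G). If $a_n=O(n^{1/3})$, then mPVC is consistent if and only if $M_n=o(e^{a_n}\sqrt{n\ell_n})$. If $n^{1/3}\ll a_n\ll n$, then for every fixed $\epsilon>0$
\[
P(\hat t=t)\to\begin{cases}1&\text{if }M_n\leq(1-\epsilon)\lambda_n^*e^{a_n},\\ 0&\text{if }M_n\geq(1+\epsilon)\lambda_n^*e^{a_n}.\end{cases}
\]
In this range $\lambda_n^*\sim c^*n/a_n$ with $c^*=\min_{x>0}x/(2e\,h(x))$ if $a_n\ll n/\log n$, and $\lambda_n^*\sim u_0^{-1/2}\log n$ if $a_n\gg n/\log n$.
\end{Corollary}

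\begin{Remark}\rm
The formulas can be read as follows. By (\ref{wd}) below, the criterion charges a group of $d$ added variables $\ell_n-\frac12\log d+O(1)$ per variable, so large groups obtain a discount. A critical group must reduce the residual sum of squares by a factor close to $e^{-x}$, where $x=2d\ell_n/n$. The interval $J_x$ contains the normalized squared correlations of its members with the residual. The right endpoint expresses that no member defeats $t$ alone, and the left endpoint that no member is dispensable. These two restrictions cost a factor $q(x)$ per variable.
\end{Remark}

\begin{Remark}\label{null}\rm
The case $t=\emptyset$ is governed by the convention for $\Cr(\emptyset)$. For normal errors and any design, the union bound gives
\[
P(\hat t\neq\emptyset)\leq n^{-1/2}\sum_{k\geq1}\binom{M_n}{k}e^{-(k-1)a_n}\leq n^{-1/2}M_ne^{\lambda_n}.
\]
Under (G) the one-variable $p$-values are independent and uniform, so $P(\hat t=\emptyset)\leq(1-n^{-1/2})^{M_n}$. Consequently Theorem 1 of PMT needs the additional condition $M_n=o(\sqrt n)$ when $t=\emptyset$: a standard Gaussian design with $M_n=\lfloor n^{0.6}\rfloor$ and $a_n=n^{0.7}$ satisfies its assumptions but not its conclusion. With this condition added, the displayed bound recovers their statement. Indeed, $M_n=o(\ell_n)$ gives $M_ne^{\lambda_n}=n^{o(1)}$ if $a_n\leq\log n$, and $\lambda_n\to0$ otherwise.
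\end{Remark}

\section{Proofs}
We drop the index $n$ from $a,\ell,\lambda,\lambda^*,\theta$ and $M$. The letters $c,C$ denote positive constants that may change from line to line, and inequalities are meant for large $n$. We abbreviate ``with probability tending to 1'' to whp. Put
\[
N=n-s,\qquad x_d=2d\ell/n,\qquad \Gamma_d=\Gamma(N/2)/\Gamma((N-d)/2).
\]
We begin with the lemmas. Part (ii) of the first is a form of Lemma 1 of PMT.

\begin{Lemma}\label{beta}
(i) $F_{n,k+d}(uv)\geq F_{n,k}(u)F_{n-k,d}(v)$. In particular $F_{n,k}(u)$ is nondecreasing in $k$.\\
(ii) If $m(1-v)\geq2k$, then $F_{m,k}(v)$ lies between $2/3$ and $2$ times
\[
\frac{2\,\Gamma(m/2)\,v^{(m-k)/2}(1-v)^{k/2-1}}{(m-k)\,\Gamma((m-k)/2)\,\Gamma(k/2)} .
\]
\end{Lemma}
Thus $F_{n,k}(u)\asymp n^{k/2-1}u^{n/2}$ for fixed $k$, uniformly on compact subsets of $(0,1)$. Using monotonicity in $u$ when $\sigma_r=\sigma_\emptyset$, we get
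\begin{equation}\label{Cr}
\Cr(r)=|r|a+\tfrac n2\log(\sigma_r^2/\sigma_\emptyset^2)+o_P(n),\qquad\emptyset\neq r\subseteq t .
\end{equation}

For $D\subseteq f\setminus t$ with $1\leq|D|=d<N$ put $V_D=RSS(t\cup D)/RSS(t)$. We say that $D$ \emph{wins} if $\Cr(t\cup D)\leq\Cr(t)$. Given $u_t=u$, this means $V_D\leq v_d$, where $v_d$ is defined by
\[
e^{da}F_{n,s+d}(uv_d)=F_{n,s}(u).
\]
Write $w_d=-\log v_d$ and $\pi_d=F_{N,d}(v_d)$.

\begin{Lemma}\label{levels}
For all $d<N$,
\begin{equation}\label{crude}
\binom Md\pi_d\leq\frac{\lambda^d}{d!}\leq\Big(\frac{e\lambda}{d}\Big)^d .
\end{equation}
If $d_n=o(n)$, then uniformly in $d\leq d_n$ and in $u$ from a compact subset of $(0,1)$,
\begin{align}
\Gamma_d\,v_d^{(N-d)/2}&\asymp e^{-da}\,\Gamma\Big(\frac{s+d}2\Big)\Big(\frac{u}{1-uv_d}\Big)^{d/2},\label{vd}\\
w_d&=\frac{2d}{N-d}\big(\ell-\tfrac12\log d+O(1)\big),\label{wd}\\
\pi_d&\asymp\frac{e^{-da}d^{s/2}}{n(1-v_d)}\Big(\frac{u(1-v_d)}{1-uv_d}\Big)^{d/2},\label{pid}\\
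\binom Md\pi_d&\leq\frac1{\min(\ell,n)}\Big(\frac{C\lambda\sqrt{\min(x_d,1)}}{d}\Big)^d.\label{first}
\end{align}
\end{Lemma}

\begin{Lemma}\label{smallball}
If the rows of $\X$ are iid, (\ref{SB}) holds and $\log M=o(n)$, then (H2) holds.
\end{Lemma}

\begin{Lemma}\label{qlemma}
The function $q$ is positive, continuous and nondecreasing, $q(x)\leq\min(1,Cx)$, and $q(\infty):=\lim_{x\to\infty}q(x)=1$. Both $\lambda^*$ and every minimizer in (\ref{crit}) are of order $m_n$. Moreover, $\lambda^*\sim c^*n/\ell$ if $\ell\ll n/\log n$, and $\lambda^*\sim u_0^{-1/2}\log n$ if $\ell\gg n/\log n$.
\end{Lemma}

Under (G), condition on $(\X_t,\Y)$ and project the nuisance columns onto the orthogonal complement of the columns of $\X_t$. They become independent standard normal vectors $g_i\in\mathbf R^N$. Let $\be$ be the unit vector in the direction of $(\I-\Q_t)\Y$, and let $G_D$ have columns $g_i$, $i\in D$. Then
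\[
V_D=1-z_D'S_D^{-1}z_D,\qquad\text{where } S_D=G_D'G_D,\quad z_i=g_i'\be,\quad z_D=(z_i)_{i\in D}.
\]
The singular values of $G_D$ lie within $\sqrt d+y$ of $\sqrt N$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). Hence, for $d=o(n)$ and fixed $\delta>0$,
\begin{equation}\label{spectral}
\|S_D/n-\I\|=O_P(\sqrt{d/n}),\qquad P(\|S_D/n-\I\|>\delta)\leq e^{-cn}.
\end{equation}
The next lemma collects standard facts.

\begin{Lemma}\label{Wishart}
(i) Given $S_D=S$, the vector $z_D$ has density
\[
p_d(z|S)=\pi^{-d/2}\,\Gamma_d\,(\det S)^{-1/2}(1-z'S^{-1}z)^{(N-d)/2-1}\quad\text{on }\{z'S^{-1}z<1\}.
\]
The variable $V_D$ is independent of $S_D$ and has distribution function $F_{N,d}$.\\
(ii) The variables $V_D$, $\zeta=z_D/\|z_D\|$ and $\chi=\|z_D\|^2/(1-V_D)$ are independent, $\zeta$ is uniform on the unit sphere, and $\chi\sim\chi^2_N$.\\
(iii) For $A\subset D$, the ratio of $z_D'S_D^{-1}z_D-z_A'S_A^{-1}z_A$ to $\sum_{i\in D\setminus A}(S_D^{-1}z_D)_i^2$ lies between the extreme eigenvalues of $S_D$. This holds for an arbitrary vector in place of $z_D$.
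\end{Lemma}

\begin{Lemma}\label{sphere}
If $\zeta$ is uniform on the unit sphere of $\mathbf R^d$ and $\Delta>0$, then $P\{(1-\Delta)\,d\max_i\zeta_i^2\leq1\}\leq C^d\Delta^{d-1}$.
\end{Lemma}

The last lemma is used for the lower bound. Fix $x>0$, let $\gamma$ minimize $\psi(\cdot,x)$, and put
\[
\bar\nu(y)=\frac{\exp\{\gamma-(\gamma+\frac12)y^2\}}{q(x)\sqrt{2\pi}},\qquad
\nu(y)=\bar\nu(y)I\{y^2\in J_x\},\qquad
\Phi_x(\tau)=\frac{1-e^{-x\tau}}{1-e^{-x}}\quad(0\leq\tau\leq1).
\]
Then $\nu$ is a probability density. Its second moment is 1, because $\partial\psi/\partial\gamma=0$ at the minimizer. Note also that $J_x=[\Phi_x'(1),\Phi_x'(0)]$.

\begin{Lemma}\label{profile}
Let $0<x<\bar x<x_\infty\leq\infty$.\\
(i) Let $|D|=d\to\infty$ with $d\log d=o(n)$. Let $y_i$, $i\in D$, be iid with density $\nu$ and independent of $S_D$. Then whp
\[
y_A'S_A^{-1}y_A\leq\Phi_{\bar x}(|A|/d)\;y_D'S_D^{-1}y_D\quad\text{for all }A\subseteq D .
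\]
(ii) There is $c>0$ such that, for all $w$ in a neighbourhood of $x_\infty$ and all $\tau\in[0,1]$,
\[
-\log\{1-(1-e^{-w})\Phi_{\bar x}(\tau)\}\leq w\{\tau-c\min(\tau,1-\tau)\}.
\]
\end{Lemma}

\subsection{Proof of Theorem \ref{T1}}
Condition (\ref{growth}) says that $\lambda=O(\sqrt{n/\ell}\,e^{-K\ell^2/n})$. It implies $\log(M+1)\leq\ell$ and $\log(nM)\leq3\ell$. By (H1), $n/\ell\to\infty$. Fix a compact interval $U\subset(0,1)$ with $u_0$ in its interior. Whp $\X_t$ has full rank and $u_t\in U$. Let $\eta\leq\delta_0/3$ be a small positive constant, specified in Case 2.

\medskip\noindent{\bf Case 1 ($j\supsetneq t$, $|j|\leq\eta n/\ell$).}
Given $\X$, the variable $V_D$ depends only on the direction of $(\I-\Q_t)\epsb$, so it is independent of $u_t$. Its distribution function is $F_{N,d}$ if $\X_{t\cup D}$ has full rank, and at most $F_{N,d}$ otherwise. By (\ref{first}), the probability that $u_t\in U$ and some $D$ with $|D|\leq\eta n/\ell$ wins is at most
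\[
\frac1\ell\sum_{d\geq1}\Big(C\lambda\sqrt{\frac{\ell}{nd}}\Big)^d\leq\frac1\ell\sum_{d\geq1}\Big(\frac{C}{\sqrt d}\Big)^d\to0 .
\]

\noindent{\bf Case 2 ($j\not\supseteq t$, $|j|\leq\eta n/\ell$).}
There are at most $e^{\eta n}$ such models, and $P(\chi_k^2>y)\leq2^{k/2}e^{-y/4}$. Hence whp $\|\Q_{j\cup t}\epsb\|^2\leq8\eta\sigma^2n$ for all of them. We have
\[
RSS(j)=\|\epsb\|^2-\|\Q_{j\cup t}\epsb\|^2+\|(\I-\Q_j)\X\betab+(\Q_{j\cup t}-\Q_j)\epsb\|^2 .
\]
If $\eta$ is small enough in terms of $c_0/\sigma^2$, then (H2) gives whp $RSS(j)\geq n(\sigma^2+c_0/2)$ for all these $j$. So $u_j\geq\bar u$ for a constant $\bar u\in(u_0,1)$. For $j\neq\emptyset$, Lemma \ref{beta} yields $\Cr(j)\geq\log F_{n,1}(\bar u)=\frac n2\log\bar u+o(n)$. Also $\Cr(\emptyset)=o(n)$. Whp both values exceed $\Cr(t)=\frac n2\log u_0+o_P(n)$.

\medskip\noindent{\bf Case 3 ($|j|=k>\eta n/\ell$).}
Condition on $\X$ and rescale so that $\sigma=1$. The criterion depends on $\Y$ only through $\omega=\Y/\|\Y\|$. Since $\|\rho\omega-\X\betab\|^2\geq\rho^2u_t$, the density of $\omega$ with respect to the uniform law is
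\[
\frac{\int_0^\infty\rho^{n-1}e^{-\|\rho\omega-\X\betab\|^2/2}\,d\rho}{\int_0^\infty\rho^{n-1}e^{-\rho^2/2}\,d\rho}\leq u_t^{-n/2}.
\]
Under the uniform law, the event $F_{n,k}(u_j)\leq p$ has probability at most $p$. Therefore, for $u\in U$,
\[
P\{\Cr(j)\leq\Cr(t),\ u\leq u_t\leq u+1/n\}\leq u^{-n/2}e^{-(k-s)a}F_{n,s}(u+1/n)\leq Cn^{s/2-1}e^{-(k-s)a}.
\]
Covering $U$ by at most $n$ such intervals gives $P\{\Cr(j)\leq\Cr(t),\,u_t\in U\}\leq Ce^{s\ell-ka}$. For $k>\eta n/\ell$ we have $e\lambda/k\leq\frac12e^{-K\ell^2/n}$. The sum over all $j$ in this case is thus at most
\[
Ce^{s\ell}\sum_{k>\eta n/\ell}(e\lambda/k)^k\leq Ce^{(s-K\eta)\ell}\sum_{k>\eta n/\ell}2^{-k}.
\]
This tends to 0 for $K=s/\eta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}
It suffices to prove each assertion along a further subsequence of any given subsequence, and we do so freely.

\medskip\noindent{\bf Step 1 (models not containing $t$).}
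Suppose that $\limsup\xi_n<1$ and $\lambda=O(m_n)$, so that $\lambda=o(n)$. By (\ref{Cr}), whp
\[
\Cr(t)\leq\Cr(r)-cn\quad(\emptyset\neq r\subsetneq t),\qquad\Cr(t)\leq a-\log M-cn=-\log\lambda-cn .
\]
In particular $\Cr(t)<\Cr(\emptyset)$. Condition on $(\X_t,\Y)$ and let $D\subseteq f\setminus t$ have size $d\geq1$. For $r\neq\emptyset$, Lemma \ref{beta}(i) shows that $\Cr(r\cup D)-\Cr(r)-da$ is at least the logarithm of a uniform variable. So $\Cr(r\cup D)\leq\Cr(t)$ has probability at most $e^{-da-cn}$. Similarly, $\Cr(D)-da$ is the logarithm of a uniform variable, so $\Cr(D)\leq\Cr(t)$ has probability at most $\lambda^{-1}e^{-da-cn}$. The sum over all $r$ and $D$ is at most $2^se^{\lambda-cn}\to0$. Thus whp $\hat t\supseteq t$.

Suppose now that $\liminf\xi_n>1$. By (\ref{Cr}), along a subsequence either some $r\subsetneq t$ has $\Cr(r)<\Cr(t)$ whp, or $\Cr(t)\geq a-\log M+cn$ whp. In the latter case the empty model beats $t$ if $M\leq2s$. If $M>2s$, the best model consisting of one nuisance variable beats $t$, since its criterion value is $a-\log M+O_P(1)$. Hence $P(\hat t=t)\to0$.

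The remaining steps concern winning sets. Their conditional law given $(\X_t,\Y)$ depends only on $u_t$, so we may treat $u=u_t$ as a deterministic sequence tending to $u_0$. Ties have probability zero, so the existence of a winning set implies $\hat t\neq t$.

\medskip\noindent{\bf Step 2 (single variables).}
The $M-s$ singletons win independently. By (\ref{wd}) and (\ref{pid}), $\pi_1\geq ce^{-a}/\sqrt{n\ell}$. If $\liminf\theta>0$, then $M\to\infty$, and the probability that no singleton wins is at most $e^{-c\theta}$. This proves the assertions of (ii) about $\theta$.

\medskip\noindent{\bf Step 3 (small and very large sets).}
Suppose that $\theta\to0$ and $\lambda\leq C_0m_n$. We show that, for a small constant $\eta>0$, whp every winning set has size in $[\eta m_n,2eC_0m_n]$. The upper limit is immediate from (\ref{crude}).

If $n/\ell\leq\log n$, then $m_n\leq2\log n$. By (\ref{first}), the expected number of winning sets of size at most $\eta m_n$ is at most $2n^{-1}(\log n)^2(C/\eta)^{2\eta\log n}$. This tends to 0 for small $\eta$.

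Let now $n/\ell>\log n$ and $d\leq\eta m_n$. Then $x_d\leq4\eta$ and $\lambda\ell/n\leq2C_0$. Introduce the event
\[
T=\{z_i^2\leq2\ell\text{ for all }i\in f\setminus t\}.
\]
Whatever the size of $\ell$, we have $P(T^c)\leq Me^{-\ell}/\sqrt\ell=\theta\to0$. If $T$ occurs and $D$ wins, then in the notation of Lemma \ref{Wishart}(ii)
\[
\frac{1-v_d}{x_d}\cdot\frac\chi n\cdot d\max_i\zeta_i^2\leq1 .
\]
By (\ref{wd}) and the inequality $1-e^{-y}\geq y-y^2/2$ for $y\geq0$, we have $(1-v_d)/x_d\geq1-x_d-C\log(ed)/\ell$. Hence $(1-\Delta)\,d\max_i\zeta_i^2\leq1$, where
\[
\Delta=x_d+C\log(ed)/\ell+(1-\chi/n)_+ .
\]
The standard bound $P(\chi\leq N-2\sqrt{Ny})\leq e^{-y}$ shows that the $L^d$ norm of $(1-\chi/n)_+$ is at most $C\sqrt{d/n}\leq C(x_d+1/\ell)$. Lemmas \ref{Wishart}(ii) and \ref{sphere} now give
\[
P(T,\ D\text{ wins})\leq\pi_d\,C^d\{x_d+\log(ed)/\ell\}^{d-1}.
\]
Inequality (\ref{first}) reads $\binom Md\pi_d\leq\ell^{-1}(C\theta\ell/\sqrt d)^d$. Therefore
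\[
\binom MdP(T,\ D\text{ wins})\leq C\theta\Big\{\frac{C\theta\ell x_d}{\sqrt d}+\frac{C\theta\log(ed)}{\sqrt d}\Big\}^{d-1}.
\]
Here $\theta\ell x_d/\sqrt d=(\lambda\ell/n)\sqrt{2x_d}\leq C\sqrt\eta$. For small $\eta$ the expression in braces is at most $1/2$, and the sum over $d$ is $O(\theta)$.

\medskip\noindent{\bf Step 4 (no set of critical size wins below the threshold).}
Suppose that $\theta\to0$ and $\lambda\leq(1-\epsilon)\lambda^*$. Step 3 applies, and only sizes $d\in[\eta m_n,Cm_n]$ remain. If $\lambda=o(m_n)$, they are excluded by (\ref{crude}). So assume $\lambda\geq cm_n$. Together with $\theta\to0$ this forces $\ell\gg n^{1/3}$, and (\ref{wd}) gives $w_d=x_d(1+o(1))$ uniformly. Since $x_d\geq2\eta$, (\ref{pid}) and (\ref{crit}) yield
\begin{equation}\label{untrunc}
\binom Md\pi_d\leq\frac1n\Big\{(1+o(1))\frac{e\lambda h(x_d)}{d\,q(x_d)}\Big\}^d\leq\Big\{\frac{1-\epsilon+o(1)}{q(x_d)}\Big\}^d .
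\end{equation}
Call a winning set minimal if none of its proper subsets wins. We claim that, uniformly in the present range of $d$,
\begin{equation}\label{claim}
P(T,\ D\text{ is minimal}\mid D\text{ wins})\leq\{q(x_d)+o(1)\}^d .
\end{equation}
If some set wins, then some minimal set wins. By (\ref{untrunc}), (\ref{claim}) and Step 3, this has probability at most $o(1)+\sum_{d\geq\eta m_n}(1-\epsilon/2)^d\to0$. Together with Step 1, the claim thus proves (i).

It suffices to verify (\ref{claim}) along sequences with $x_d\to x\in(0,\infty]$. For $x=\infty$ it is trivial, because $q(\infty)=1$. Let $x<\infty$. Taking logarithms in (\ref{vd}) for $d$ and $d-1$ and subtracting, we get
\[
\tfrac{N-d}2(w_d-w_{d-1})=a+O(\log n)+O(d\,|w_d-w_{d-1}|).
\]
Hence $w_d-w_{d-1}\sim2\ell/n$ and $v_{d-1}-v_d\sim xe^{-x}/d$.

Fix a small $\delta>0$. Conditionally on $D$ winning, the inequalities
\begin{equation}\label{typical}
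\|S_D/n-\I\|\leq\delta,\qquad V_D\geq(1-\delta)v_d
\end{equation}
fail with probability at most $e^{-cn}$. For the first, use (\ref{spectral}) and the independence of $S_D$ and $V_D$. For the second, Lemma \ref{beta}(ii) gives the bound $C^d(1-\delta)^{(N-d)/2}$. As $d=o(n)$, such a probability is negligible in (\ref{claim}).

Assume that $T$ and (\ref{typical}) hold and that $D$ is a minimal winning set. Then $\|z_D\|^2=n(1-e^{-x})(1+O(\delta))$. Put $y=\sqrt d\,\zeta$ and $\tilde y=nS_D^{-1}y$. The event $T$ gives
\[
y_i^2\leq\frac{2d\ell}{\|z_D\|^2}=\frac{x}{1-e^{-x}}+O(\delta).
\]
Minimality gives $V_{D\setminus\{i\}}-V_D\geq v_{d-1}-v_d$. By Lemma \ref{Wishart}(iii),
\[
\tilde y_i^2\geq\frac{dn(v_{d-1}-v_d)}{(1+\delta)\|z_D\|^2}=\frac{x}{e^x-1}+O(\delta).
\]
Moreover $\|\tilde y-y\|\leq2\delta\sqrt d$, so $|\tilde y_i-y_i|\leq\sqrt\delta$ for all but $4\delta d$ indices. Thus $y$ belongs to the set $B$ of vectors whose coordinates are all bounded by $C$ and satisfy $y_i^2\in J_{x+C\sqrt\delta}$ with at most $4\delta d$ exceptions. Here $C$ does not depend on $\delta$.

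By Lemma \ref{Wishart}(ii), conditioning on $D$ winning does not change the law of $y$. Represent $y$ as $\sqrt d\,\mathbf Z/\|\mathbf Z\|$, with $\mathbf Z$ standard normal in $\mathbf R^d$. The event $|\|\mathbf Z\|^2-d|\leq\delta d$ is independent of $y$ and has probability at least $1/2$. On this event, $y\in B$ implies that $\mathbf Z$ lies in a set $B'$ of the same form with a larger $C$. If $\gamma$ minimizes $\psi(\cdot,x)$, then
\[
P(y\in B)\leq2e^{|\gamma|\delta d}\,\E\big[e^{\gamma(d-\|\mathbf Z\|^2)}I\{\mathbf Z\in B'\}\big]
\leq2e^{|\gamma|\delta d}\sum_{k\leq4\delta d}\binom dkC^k\,\psi(\gamma,x+C\sqrt\delta)^{d-k}.
\]
Take $d$th roots, let $n\to\infty$ and then $\delta\to0$. The right-hand side tends to $\psi(\gamma,x)=q(x)$, which proves (\ref{claim}).

\medskip\noindent{\bf Step 5 (above the threshold: a weighted count of winning sets).}
Suppose that $\liminf\lambda/\lambda^*>1+\epsilon$. If $\ell\leq n^{1/4}$, then $\theta\geq c\sqrt n\,\ell^{-3/2}\to\infty$ and Step 2 applies. So assume $\ell>n^{1/4}$, and keep only $M'=\lfloor(1+\epsilon)\lambda^*e^a\rfloor$ of the nuisance variables. Let $d$ be a minimizer in (\ref{crit}). By Lemma \ref{qlemma} and (\ref{wd}),
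\[
d\to\infty,\qquad d=O(n^{3/4}),\qquad\log M'\sim\ell,\qquad w_d\sim x_d\geq c .
\]
Along a subsequence $x_d\to x_\infty\in(0,\infty]$. Fix $x<\bar x<x_\infty$ such that
\begin{equation}\label{choice}
(1+\epsilon)\,q(x)>q(x_\infty),
\end{equation}
and let $\nu$ be the density associated with this $x$. Put $\delta_n=d^{-1/4}+(d/n)^{1/4}$ and $\rho_0^2=n(1-v_d)/d$.

For a set $D$ of size $d$ we define an auxiliary law $\tilde P$ of $(S_D,z_D)$. The matrix $S_D$ keeps its Wishart law, and $z_i=\rho y_i$. The $y_i$ have density $\nu$, the ratio $\rho^2/\rho_0^2$ is uniform on $[1-\delta_n,1+\delta_n]$, and $S_D$, $\rho>0$ and the $y_i$ are all independent. For $A\subseteq D$ of size $k\geq1$, let $\varphi_k$ be the density of $z_A$ under $\tilde P$, and put
\[
L_A=\varphi_k(z_A)/p_k(z_A|S_A).
\]
Thus $L_A$ is the likelihood ratio for $(S_A,z_A)$ on the set $\{V_A>0\}$. Under $\tilde P$, the symbol $V_A$ stands for $1-z_A'S_A^{-1}z_A$, which may be negative. Since $V_D\leq V_A$, every nonnegative function $H$ of $(S_A,z_A)$ satisfies
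\[
\E(L_DH)=\tilde\E(H\,I\{V_D>0\})\leq\tilde\E(H\,I\{V_A>0\})=\E(L_AH).
\]
By invariance under orthogonal maps fixing $\be$, the conditional expectation $\E(L_D|G_A)$ is a function of $(S_A,z_A)$. Hence
\begin{equation}\label{marginal}
\E(L_D|G_A)\leq L_A .
\end{equation}

Let $E_D$ be the event that $\varphi_d(z_D)>0$ and
\begin{gather}
(1-1/n)v_d\leq V_D\leq v_d,\qquad\|S_D/n-\I\|\leq\delta_n,\label{E1}\\
1-V_A\leq\Phi_{\bar x}(|A|/d)\,(1-V_D)\quad\text{for all }A\subseteq D.\label{E2}
\end{gather}
On $E_D$ the set $D$ wins. Under $\tilde P$, condition (\ref{E2}) and the second condition in (\ref{E1}) do not involve $\rho$. They hold whp, by Lemma \ref{profile}(i) and (\ref{spectral}). Also $y_D'S_D^{-1}y_D=(d/n)(1+o_P(\delta_n))$. So, for $(y_D,S_D)$ in a set of probability tending to 1, the variable $1-V_D=\rho^2y_D'S_D^{-1}y_D$ is conditionally uniform on an interval of length less than 1 that contains $[1-v_d,\,1-v_d+v_d/n]$. Consequently
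\begin{equation}\label{ptilde}
\tilde p:=\tilde P(E_D)\geq v_d/(2n).
\end{equation}
Define
\[
\Xi=\binom{M'}d^{-1}\sum_{|D|=d}L_D\,I\{E_D\}.
\]
Then $\E\Xi=\tilde p$, and $\Xi>0$ implies that some set wins. It remains to show that ${\rm Var}\,\Xi=o(\tilde p^2)$.

\medskip\noindent{\bf Step 6 (above the threshold: the variance).}
We first bound $L_A$ on $E_D$ for each nonempty $A\subseteq D$. Write $k=|A|$ and $k'=d-k$. Condition (\ref{E2}) and Lemma \ref{profile}(ii), applied with $w=-\log V_D\sim2d\ell/n$, give
\begin{equation}\label{gaps}
\frac n2\log\frac1{V_A}\leq(1-c)k\ell\quad(k\leq d/2),\qquad
\frac n2\log\frac{V_A}{V_D}\geq(1+c)k'\ell\quad(k>d/2).
\end{equation}

(a) Let $A=D$. By (\ref{E1}), $\|z_D\|^2=d\rho_0^2(1+o(1))$. Maximizing over the range of $\rho$, we get
\[
\varphi_d(z_D)\leq\bar\varphi:=\max_\rho\prod_{i\in D}\rho^{-1}\bar\nu(z_i/\rho)=\big(q(x)\rho_0\sqrt{2\pi e}\big)^{-d}e^{o(d)}.
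\]
By (\ref{E1}), (\ref{vd}) and Stirling's formula,
\[
p_d(z_D|S_D)=v_d^{-1}e^{-da}\Big(\frac{d\,u}{2\pi e\,n(1-uv_d)}\Big)^{d/2}e^{o(d)}.
\]
Hence
\[
\frac{p_d(z_D|S_D)}{\bar\varphi}=v_d^{-1}\Big\{e^{-a}h(x_d)\frac{q(x)}{q(x_d)}\Big\}^de^{o(d)}.
\]
We have $\binom{M'}d=(eM'/d)^de^{o(d)}$, and $eM'e^{-a}h(x_d)/d=(1+\epsilon+o(1))n^{1/d}$ by the choice of $d$. So (\ref{choice}) yields
\begin{equation}\label{La}
L_D\leq\frac{\bar\varphi}{p_d(z_D|S_D)}\leq\Lambda:=\frac{v_d}n\,e^{-cd}\binom{M'}d .
\end{equation}

(b) Let $d/2<k<d$. Since $\varphi_d(z_D)>0$, all $|z_i|/\rho$ are bounded, and every factor in the definition of $\bar\varphi$ is at least $c/\sqrt n$. Thus $\varphi_k(z_A)\leq n^{k'}\bar\varphi$. Further, $\Gamma_d/\Gamma_k\leq n^{k'}$, and $\det S_D\geq\det S_A$ because all eigenvalues of $S_D$ exceed 1. Hence
\[
\frac{p_d(z_D|S_D)}{p_k(z_A|S_A)}\leq n^{k'}\,V_D^{-k'/2}\Big(\frac{V_D}{V_A}\Big)^{(N-k)/2-1}.
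\]
Both $\log n$ and $-\log V_D$ are $o(\ell)$. From (\ref{gaps}) and (\ref{La}) we obtain
\begin{equation}\label{Lb}
L_A\leq\Lambda\,e^{-(1+c)k'\ell}.
\end{equation}

(c) Let $1\leq k\leq d/2$. Since $\nu$ is bounded and $\rho\geq1$, we have $\varphi_k\leq C^k$. Since $\Gamma_k\geq(cn)^{k/2}$ and $\det S_A\leq(2n)^k$, we have $p_k(z_A|S_A)\geq c^kV_A^{n/2}$. By (\ref{gaps}),
\begin{equation}\label{Lc}
L_A\leq e^{(1-c)k\ell}.
\end{equation}

Terms of $\Xi$ indexed by disjoint sets are independent. If $D\cap D'=A\neq\emptyset$, then conditioning on $G_D$ and applying (\ref{marginal}) to $D'$ gives
\[
\E\big(L_DI\{E_D\}\,L_{D'}I\{E_{D'}\}\big)\leq\E\big(L_DI\{E_D\}L_A\big)\leq\tilde p\,\sup_{E_D}L_A .
\]
The proportion of sets $D'$ with $|D\cap D'|=k$ is at most $(d^2/M')^k$, and also at most $(dM')^{k'}/\binom{M'}d$. Use the first bound with (\ref{Lc}), and the second with (\ref{La}) and (\ref{Lb}). Since $\log M'\sim\ell$ and $\log d=o(\ell)$, inequality (\ref{ptilde}) gives
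\[
\frac{{\rm Var}\,\Xi}{\tilde p^2}\leq\frac{2n}{v_d}\sum_{k\geq1}e^{-ck\ell}+2e^{-cd}\sum_{k'\geq0}e^{-ck'\ell}.
\]
The right-hand side tends to 0, because $n/v_d=e^{o(\ell)}$ and $d\to\infty$. By Chebyshev's inequality, whp some set wins. This completes the proof of (ii).

Under the assumptions of (iii), whp $\hat t\supseteq t$ by Step 1 and $\hat t\neq t$ by (ii). Then $\hat t\setminus t$ is a winning set, and Step 3 gives its size. \hfill$\Box$

\section{Appendix}
\noindent{\bf Proof of Lemma \ref{beta}}\\
(i) If $U$ and $V$ are independent with distribution functions $F_{n,k}$ and $F_{n-k,d}$, then $UV$ has distribution function $F_{n,k+d}$. The event $\{UV\leq uv\}$ contains $\{U\leq u,\,V\leq v\}$.

(ii) Put $\alpha=k/2$ and $b=(m-k)/2$. The assumption gives $b(1-v)\geq\alpha(1+v)\geq2\alpha v$. We have
\[
\frac{d}{dy}\,\frac{y^b(1-y)^{\alpha-1}}{b}=y^{b-1}(1-y)^{\alpha-1}\Big\{1-\frac{(\alpha-1)y}{b(1-y)}\Big\}.
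\]
Since $|\alpha-1|\leq\alpha$, the expression in braces lies in $[1/2,3/2]$ for $y\leq v$. Integrate over $[0,v]$.

\medskip\noindent{\bf Proof of Lemma \ref{levels}}\\
Lemma \ref{beta}(i) and the definition of $v_d$ give $\pi_d\leq e^{-da}$, whence (\ref{crude}). For $d=o(n)$, Lemma \ref{beta}(ii) applies to both $F_{n,s+d}(uv_d)$ and $F_{n,s}(u)$, and taking their ratio gives (\ref{vd}). Formula (\ref{wd}) follows because $\log\Gamma_d=\frac d2\log n+O(d)$ and $\log\Gamma(\frac{s+d}2)=\frac d2\log d+O(d)$.

Since $\ell-\frac12\log d\geq\frac12\log(n/d_n)\to\infty$, (\ref{wd}) implies $N(1-v_d)\geq2d$. So Lemma \ref{beta}(ii) also gives
\[
\pi_d\asymp\frac{\Gamma_d\,v_d^{(N-d)/2}(1-v_d)^{d/2-1}}{n\,\Gamma(d/2)}.
\]
Substituting (\ref{vd}) yields (\ref{pid}). By Lemma \ref{beta}(i), $v_d\leq v_1$, so $n(1-v_d)\geq c\min(\ell,n)$. By (\ref{wd}), $1-v_d\leq C\min(x_d,1)$. These two bounds turn (\ref{pid}) into (\ref{first}).

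\medskip\noindent{\bf Proof of Lemma \ref{smallball}}\\
This is the small-ball argument of Lecu\'e and Mendelson (2017). Let $k=s+\lfloor\delta_0n/\log(nM)\rfloor$. Consider the sets $\{\bx:|b'\bx|\geq c_1\}$, where $b$ is a unit vector with at most $k$ nonzero entries. For a fixed support they are unions of two half-spaces, so the $n$th shatter coefficient of the class is at most $M^k(n+1)^{2k+2}$. By the Vapnik--Chervonenkis inequality (Devroye, Gy\"orfi and Lugosi, 1996, Theorem 12.5), the probability that one of these sets contains fewer than $c_1n/2$ rows is at most
\[
8M^k(n+1)^{2k+2}e^{-nc_1^2/128}.
\]
This tends to 0 for small $\delta_0$. So whp $\|\X b\|^2\geq c_1^3n\|b\|^2/2$ for all $b$ with at most $k$ nonzero entries. Finally, for $j\not\supseteq t$ we have $(\I-\Q_j)\X\betab=\X b$, where $b$ is supported on $j\cup t$ and $\|b\|\geq\min_{i\in t}|\beta_i|$.

\medskip\noindent{\bf Proof of Lemma \ref{qlemma}}\\
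The interval $J_x$ has length $x$, contains 1 in its interior and increases to $(0,\infty)$. Hence $\psi$ is continuous, increases in $x$, and tends to infinity as $|\gamma|\to\infty$. For $x\geq x_0>0$, all minimizers lie in the compact set $\{\gamma:\psi(\gamma,x_0)\leq1\}$. So $q$ is positive, continuous and nondecreasing, and $q(x)\leq\psi(0,x)\leq\min(1,Cx)$. If $\gamma$ is a limit point of minimizers as $x\to\infty$, then Fatou's lemma and Jensen's inequality give $q(\infty)\geq\E e^{\gamma(1-Z^2)}\geq1$. It follows that $h$ is nondecreasing, $h(x)\leq\min(1,Cx^{3/2})$ and $h(\infty)=\sqrt{u_0}$.

The choice $d=\lceil m_n\rceil$ has $x_d\geq2$ and $n^{1/d}\leq e$, so $\lambda^*\leq Cm_n$. Let $d$ be a minimizer. Then $d\leq e\lambda^*\leq Cm_n$. If $n/\ell\geq\log n$, the bound $\lambda^*\geq c(n/\ell)x_d^{-1/2}$ forces $x_d\geq c$. If $n/\ell<\log n$, the bound $e\lambda^*\geq dn^{1/d}\geq(\log n)^2/(2d)$ forces $d\geq c\log n$. In both cases $cm_n\leq d\leq e\lambda^*$.

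If $\ell\ll n/\log n$, then for $d\asymp m_n$ we have $n^{1/d}\to1$ and $x_d\asymp1$, and the spacing of the points $x_d$ tends to 0. This gives $\lambda^*\sim c^*n/\ell$. If $\ell\gg n/\log n$, then $h(x_d)\to\sqrt{u_0}$ for $d\asymp m_n$, and $\min_d dn^{1/d}\sim e\log n$.

\medskip\noindent{\bf Proof of Lemma \ref{Wishart}}\\
(i) Write $G_D=OS_D^{1/2}$, where the orthonormal frame $O$ is uniformly distributed and independent of $S_D$. Then $z_D=S_D^{1/2}O'\be$ and $V_D=1-\|O'\be\|^2$. The vector $O'\be$ is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbf R^N$, which have density $\pi^{-d/2}\Gamma_d(1-\|\cdot\|^2)^{(N-d)/2-1}$.

(ii) The matrix $H=S_D-z_Dz_D'$ is Wishart with $N-1$ degrees of freedom and is independent of $z_D\sim N(0,\I)$. Hence $\chi_0=\|z_D\|^2/(z_D'H^{-1}z_D)$ is $\chi^2_{N-d}$ and independent of $z_D$ (Muirhead, 1982, Theorem 3.2.12). By the Sherman--Morrison formula, $V_D=\chi_0/(\chi_0+\|z_D\|^2)$, and so $\chi=\chi_0+\|z_D\|^2$. The claim follows because the sum and the ratio of two independent chi-square variables are independent.

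(iii) With $\hat b=S_D^{-1}z_D$, the difference in question is the minimum of $(b-\hat b)'S_D(b-\hat b)$ over vectors $b$ supported on $A$.

\medskip\noindent{\bf Proof of Lemma \ref{sphere}}\\
We may assume $b=2\Delta<1$. The event then implies $d\max_i\zeta_i^2\leq1+b$, and hence $\sum_i\sqrt d\,|\zeta_i|\geq d/\sqrt{1+b}$. Consider the points $y=\rho\sqrt d\,\zeta$, with $\zeta$ in the event and $1-b\leq\rho\leq1$. They satisfy $|y_i|\leq\sqrt{1+b}$ and $\sum_i(\sqrt{1+b}-|y_i|)\leq2bd$. So they fill a volume of at most $2^d(2bd)^d/d!\leq(4eb)^d$.

If $p$ is the probability of the event, this volume equals $p\{1-(1-b)^d\}$ times the volume of the ball of radius $\sqrt d$. That ball contains $[-1,1]^d$. Therefore $p\,b\,2^d\leq(4eb)^d$.

\medskip\noindent{\bf Proof of Lemma \ref{profile}}\\
We use that $\Phi_x(\tau)$ for $0<\tau<1$, as well as $\Phi_x'(0)$ and $-\Phi_x'(1)$, are strictly increasing in $x$.

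(i) Let $R=\Phi_x'(U)$, with $U$ uniform on $[0,1]$. Both $R$ and $y_i^2$ take values in $J_x$ and have mean 1. Their densities are proportional to $v^{-1}$ and to $v^{-1/2}e^{-(\gamma+1/2)v}$, respectively. The ratio of the second to the first is strictly log-concave, so the density of $y_i^2$ exceeds that of $R$ exactly on an interval. Given a convex function $\phi$, subtract the affine function that agrees with it at the ends of this interval. The difference is nonpositive inside the interval and nonnegative outside. Since the means agree, $\E\phi(y_i^2)\leq\E\phi(R)$.

Let $\tau=|A|/d$ and $b=\Phi_x'(\tau)$. By the law of large numbers, which here is uniform in $b$,
\[
\frac1d\sum_{i\in A}y_i^2\leq\tau b+\frac1d\sum_{i\in D}(y_i^2-b)_+\leq\tau b+\E(R-b)_++o_P(1)=\Phi_x(\tau)+o_P(1).
\]
Put $r_A=y_A'S_A^{-1}y_A/y_D'S_D^{-1}y_D$. Using (\ref{spectral}), $\|y_D\|^2/d=1+o_P(1)$ and $y_i^2\leq\Phi_x'(0)$, we obtain, uniformly in $A$,
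\begin{equation}\label{r1}
r_A\leq\Phi_x(\tau)+o_P(1),\qquad r_A\leq(1+o_P(1))\,\Phi_x'(0)\,\tau .
\end{equation}

Next consider the vector $(nS_D^{-1}-\I)y_D$. By (\ref{spectral}), its component along $y_D$ is $o_P(1)\,y_D$, and its orthogonal component has norm $O_P(d/\sqrt n)$. The Wishart law is orthogonally invariant, so given $y_D$ the direction of the latter component is uniform in $y_D^\perp$. Its largest coordinate is therefore $O_P(\sqrt{d\log d/n})=o_P(1)$. Thus $\max_i|(nS_D^{-1}y_D)_i-y_i|=o_P(1)$. Lemma \ref{Wishart}(iii) and $y_i^2\geq\Phi_x'(1)$ now give, uniformly in $A$,
\begin{equation}\label{r2}
1-r_A\geq(1-o_P(1))\,\Phi_x'(1)\,(1-\tau).
\end{equation}
Fix a small $\tau_0>0$. Since $\bar x>x$, the inequality $r_A\leq\Phi_{\bar x}(\tau)$ follows whp from the second bound in (\ref{r1}) for $\tau\leq\tau_0$, from (\ref{r2}) for $\tau\geq1-\tau_0$, and from the first bound in (\ref{r1}) in between.

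(ii) Put $H(\tau)=1-(1-e^{-w})\Phi_{\bar x}(\tau)$. With $\Phi_w$ in place of $\Phi_{\bar x}$, this expression would equal $e^{-w\tau}$. So for $w>\bar x$ the function $w\tau+\log H(\tau)$ vanishes at 0 and 1, is positive in between, and has nonzero derivatives at both ends. By continuity in $w$, this settles the case $x_\infty<\infty$.

Now let $w$ be large. For $\tau\leq3/4$ we have $-\log H(\tau)\leq-\log(1-\Phi_{\bar x}(\tau))\leq C\tau\leq w\tau/2$. For $\tau\geq3/4$ we have $e^wH(\tau)\geq1+ce^w(1-\tau)$, and concavity of the logarithm gives
\[
w+\log H(\tau)\geq4(1-\tau)\log(1+ce^w/4)\geq2w(1-\tau).
\]
That is, $-\log H(\tau)\leq w\{\tau-(1-\tau)\}$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Achlioptas, D. and Peres, Y. (2004). The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17, 947--973.
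\item Butucea, C. and Ingster, Yu. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19, 2652--2688.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} 95, 759--771.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item D\"umbgen, L. and Davies, L. (2018). Connecting model-based and model-free approaches to linear least squares regression. arXiv:1807.09633.
\item Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. \emph{Ann. Statist.} 46, 989--1017.
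\item Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19, 881--904.
\item Luo, S. and Chen, Z. (2013). Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. \emph{J. Statist. Plann. Inference} 143, 494--504.
\item Mielniczuk, J. and Wojty\'s, M. (2014). $P$-value model selection criteria for exponential families of increasing dimension. \emph{Metrika} 77, 257--284.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\item Pokarowski, P., Mielniczuk, J. and Teisseyre, P. (2012). Linear regression model selection using $p$-values when the model dimension grows. arXiv:1205.4146.
\item Venkataramanan, R. and Tatikonda, S. (2017). The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. \emph{IEEE Trans. Inform. Theory} 63, 5228--5243.
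\item Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
\end{list}
\end{document}
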